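# Recurrences of Any Fixed Length and the Conditioning of Bases for Quasi-Kernel Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund showed that a quasi-kernel polynomial is optimal up to a factor given by the square root of the condition number of a Gram matrix. We ask when this factor can stay bounded for a basis generated by a recurrence of some fixed, but arbitrary, length. For area or arc length on a Jordan domain whose boundary is piecewise Dini-smooth without cusps, there are two possibilities. If the boundary is not analytic, the factor is unbounded for every such basis. This covers all polygons, and it remains true with any integrable weight that is bounded away from zero. If the boundary is analytic, an $s$-term recurrence brings the factor within $O(q^s)$ of one, with $q<1$, at all degrees simultaneously. A weighted four-term example shows that cusps must be excluded from the first statement.

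## §1. Introduction

Optimal polynomial iterations for a linear system $Ax=b$ lead to the problem

$$\min\{\|\psi\| : \deg\psi\le n,\ \psi(0)=1\}, \tag{1}$$

where the norm comes from an inner product on polynomials. Its solution is the kernel polynomial $\psi_n^{\rm K}$, which is built from orthonormal polynomials. In the complex plane these rarely satisfy short recurrences, as the theorem of Faber and Manteuffel [5] makes precise for matrices.

The quasi-kernel polynomials $\psi_n$ of Freund [7,8], which underlie the QMR algorithm [9], are built in the same way from any basis $\varphi_0,\varphi_1,\ldots$ with $\deg\varphi_j=j$. One can therefore choose a basis that is cheap to generate. The loss is controlled by the Gram matrix $G_n=[\langle\varphi_j,\varphi_k\rangle]_{j,k=0}^n$. By [8, Theorem 2],

$$\|\psi_n^{\rm K}\|\le\|\psi_n\|\le\kappa_2(G_n)^{1/2}\,\|\psi_n^{\rm K}\|. \tag{2}$$

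Among the inner products named in [8, §4] are integrals over a set enclosing the spectrum and over its boundary. This suggests a question. *For which sets is there a basis that satisfies a recurrence of some fixed length and keeps the factor in (2) bounded?*

The case $G_n=I$ has been studied extensively. Duren [4] showed that a three-term recurrence for polynomials orthogonal over an analytic curve forces the curve to be an ellipse. For area measure and recurrences of any length, results of this kind are due to Putinar and Stylianopoulos [15], Khavinson and Stylianopoulos [12], and Stylianopoulos [19, Theorem 7.3], who treats piecewise analytic boundaries without cusps. The proofs in [12,19] use ratio asymptotics, which make the recurrence coefficients converge. The coefficients of a basis that is merely well conditioned need not converge. For nonorthogonal bases, Fischer and Reichel [6] and Reichel [16] bounded the condition of the Newton form at Fejér and Leja points. Their bounds grow with the degree.

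We answer the question for piecewise Dini-smooth boundaries without cusps. The dividing line is analyticity. The main difficulty is that a long recurrence may have several solutions that neither grow nor decay exponentially at the same boundary point. This does happen at cusps, and most of our work goes into ruling it out elsewhere.

The results are stated in §2. In §3 we pass to a doubly infinite recurrence, and in §4 we study the operators that arise by rescaling it. Necessity of analyticity is proved in §5. Nearly orthonormal bases are constructed in §6, and §7 contains the example with cusps.

We write $\sigma_k(M)$ for the $k$th largest singular value of $M$ and $\kappa_2(M)$ for its Euclidean condition number. The letters $C$ and $c$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## §2. Statement of the Results

Let $\Gamma$ be a Jordan curve with interior $D$ and exterior $\Omega$, and set $d(z):=\operatorname{dist}(z,\Gamma)$. Let $\Psi(w)=\gamma w+O(1)$ map $|w|>1$ conformally onto $\Omega$, with inverse $\Phi$. We consider

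$$\langle\varphi,\psi\rangle:=\int\varphi\overline\psi\,d\mu, \tag{3}$$

where $\mu$ is a finite positive measure on $\overline D$. We call $\mu$ *admissible* if, for each compact $E\subset D$, all polynomials satisfy $\max_E|\varphi|\le C_E\|\varphi\|$. Area on $D$ is admissible, and so is arc length on a rectifiable $\Gamma$. Both remain admissible after multiplication by an integrable weight that is bounded away from zero.

**Definition 1.** *Let $s\ge2$. Polynomials $\varphi_0,\ldots,\varphi_n$ with $\deg\varphi_j=j$ form an $s$-term basis if*

$$\lambda\varphi_j(\lambda)\equiv\sum_{k=\max(0,\,j+2-s)}^{j+1}h_{kj}\varphi_k(\lambda),\quad 0\le j<n. \tag{4}$$

*We denote by $\kappa(n,s)$ the infimum of $\kappa_2(G_n)$ over all such bases, and we set $\kappa(s):=\lim_{n\to\infty}\kappa(n,s)\in[1,\infty]$.*

The limit exists by monotonicity. The coefficients $h_{kj}$ are arbitrary complex numbers and may depend on $n$.

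An arc is *Dini-smooth* if it has a parametrization with a nonvanishing Dini-continuous derivative. The curve $\Gamma$ is *piecewise Dini-smooth without cusps* if it consists of finitely many such arcs and all its exterior angles lie in $(0,2\pi)$. Such a curve is *chord-arc*: the shorter arc between two points has length at most a constant times their distance. *Analytic* always means regular analytic.

**Theorem 2.** *Let $\mu$ be admissible, and assume that $\kappa(s)<\infty$ for some $s$. Then:*

(a) *$\Psi'$ is bounded. In particular, $\Gamma$ is rectifiable.*

(b) *If $\Gamma$ is chord-arc, it is analytic outside a closed set of length zero.*

(c) *If $\Gamma$ is piecewise Dini-smooth without cusps, it is analytic.*

**Theorem 3.** *Let $\Gamma$ be analytic, and let $\mu$ be area on $D$ or arc length on $\Gamma$. There are $C>0$ and $q<1$ such that, for each $s\ge2$, a single infinite $s$-term basis satisfies*

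$$\kappa_2(G_n)\le1+Cq^s\quad\text{for all }n.$$

Thus, for area or arc length and a curve as in Theorem 2(c), $\lim_{s\to\infty}\kappa(s)$ equals $1$ if $\Gamma$ is analytic and $\infty$ otherwise. In the first case, (2) gives $\|\psi_n\|\le(1+\varepsilon)\|\psi_n^{\rm K}\|$ for all $n$ with $O(\log(1/\varepsilon))$ terms.

Theorem 2 also applies to matrices. Suppose that $r_N^H\psi(A_N)^H\varphi(A_N)r_N$ tends to (3) for all polynomials $\varphi,\psi$ as $N\to\infty$. On polynomials of degree at most $n$, the two norms then differ by a factor $1+o(1)$. Hence Krylov vectors $v_0,\ldots,v_n$ generated from $r_N$ by any $s$-term recurrence have condition number at least $\kappa(n,s)^{1/2}-o(1)$. This includes look-ahead Lanczos vectors with blocks of bounded size and any left starting vector. For an admissible measure on a polygon, the constant in the QMR bound [8, Theorem 4] then cannot be bounded independently of $n$ and $N$.

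We use the following known facts.

**(F1)** If $\Gamma$ is chord-arc, then $\Psi$ extends to a quasiconformal map of the plane. Hence $|w_1-w_0|\le|w-w_0|$ implies $|\Psi(w_1)-\Psi(w_0)|\le C|\Psi(w)-\Psi(w_0)|$. In any disk of radius $\delta\le\operatorname{diam}\Gamma$ centered on $\Gamma$, both $D$ and $\Omega$ have area at least $c\delta^2$, and $\Gamma$ has length at most $C\delta$. See [14, Chapters 5 and 7].

**(F2)** Let $\Gamma$ be piecewise Dini-smooth without cusps, with exterior angle $\theta\pi$ at $\zeta=\Psi(w_0)$, where $\theta=1$ at smooth points. By [14, Theorem 3.9], near $w_0$,

$$|\Psi'(w)|\asymp|w-w_0|^{\theta-1},\qquad|\Psi(w)-\zeta|\asymp|w-w_0|^\theta. \tag{5}$$

**(F3)** For the curves in (F2), the Faber polynomials $F_\ell$ are uniformly bounded on $\overline D$ [10]. By the maximum principle, $|F_\ell-\Phi^\ell|\le C$ in $\Omega$.

## §3. A Doubly Infinite Recurrence

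In this section and in §5 we assume the hypotheses of Theorem 2. Scale nearly optimal bases so that $I\le G_n\le K^2I$, with $K$ independent of $n$. A diagonal argument gives an infinite $s$-term basis with

$$\|x\|\le\Big\|\sum_jx_j\varphi_j\Big\|\le K\|x\| \tag{6}$$

for all finitely supported $x$. The matrix $H=[h_{kj}]$ represents multiplication by $\lambda$, so $\|p(H)\|\le K\max_{\overline D}|p|$ for all polynomials $p$.

We take a right limit of $H^T$, as in [13]. Choose $n_i\to\infty$ such that

$$L_{jk}:=\lim_{i\to\infty}h_{k+n_i,\,j+n_i}$$

exists for all $j,k\in\mathbf Z$. Then $L_{jk}=0$ unless $j+2-s\le k\le j+1$, and on $\ell^2(\mathbf Z)$ we have

$$\|p(L)\|\le K\max_{\overline D}|p|. \tag{7}$$

For an interval $J\subset\mathbf Z$, let $|J|$ be its cardinality and $P_J$ the coordinate projection.

**Lemma 4.** (a) *For $z\notin\Gamma$, the operator $L-z$ is invertible and $\|(L-z)^{-1}\|\le K/d(z)$. If also $d(z)\le1$, then*

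$$\|P_{J'}(L-z)^{-1}P_J\|\le\frac{2K}{d(z)}\,e^{-c\,d(z)\operatorname{dist}(J,J')}. \tag{8}$$

(b) *For $z\in D$ the inverse is strictly lower triangular. In particular, $L_{j,j+1}\ne0$ for all $j$.*

(c) *For $z\in\Omega$, the solutions of $Ly=zy$ that are square summable at $-\infty$ form a space of dimension one.*

**Proof:** For $z\in\Omega$, invertibility and the norm bound follow from (7) and Runge's theorem.

Let $z\in D$. By admissibility, the map $\varphi\mapsto(\varphi-\varphi(z))/(\lambda-z)$ is bounded. Its matrix $Q$ is strictly upper triangular, $Q(H-z)=I$, and $(H-z)Q$ differs from $I$ only in the first row. A limit of $Q^T$ along a subsequence of the shifts $n_i$ is therefore a bounded, strictly lower triangular inverse of $L-z$. The diagonal of $(L-z)(L-z)^{-1}=I$ shows that $L_{j,j+1}\neq0$.

For finitely supported $x$, the polynomials $f_i=\sum_jx_j\varphi_{j+n_i}$ tend weakly to zero by (6). By admissibility they tend to zero locally uniformly in $D$. Hence

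$$K\|(L^T-z)x\|\ge\limsup_i\|(\lambda-z)f_i\|\ge d(z)\|x\|,$$

which gives the norm bound.

For (8) we use the argument of Combes and Thomas [3]. Conjugation by the diagonal matrix with entries $\exp(\eta\min\{\operatorname{dist}(j,J),\operatorname{dist}(J,J')\})$ changes $L$ by $O(\eta)$. For $\eta=c\,d(z)$, the conjugated resolvent thus has norm at most $2K/d(z)$.

For (c), consider $P_{(-\infty,0]}(L-z)$ as a map from $\ell^2((-\infty,1])$ to $\ell^2((-\infty,0])$. It is onto for all $z\in\Omega$, so the dimension of its kernel is constant on $\Omega$. For $|z|>\|L\|$ this dimension is one. By (b), each element of the kernel extends uniquely to a solution on $\mathbf Z$. ■

For any $z\in\mathbf C$ and any sequence $f$ vanishing near $-\infty$, let $R(z)f$ be the unique solution of $(L-z)y=f$ that vanishes near $-\infty$. The matrix $R(z)$ is strictly lower triangular, and its $(j,k)$ entry is a polynomial of degree less than $j-k$. By Lemma 4,

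$$R(z)=(L-z)^{-1}\ \ (z\in D),\qquad\operatorname{rank}\big(R(z)-(L-z)^{-1}\big)\le1\ \ (z\in\Omega). \tag{9}$$

For finite $J$, the compressions $R_J:=P_JRP_J$ satisfy

$$R_J(z)=R_J(\zeta)\big(I-(z-\zeta)R_J(\zeta)\big)^{-1}. \tag{10}$$

A solution is continued from $s-1$ consecutive values, so

$$\operatorname{rank}P_{[t,\infty)}R(z)P_{(-\infty,t)}\le s-1. \tag{11}$$

Next, let $J$ be finite with $|J|\ge3s$. Let $\chi$ be the diagonal multiplier that equals $0$ up to the $s$th point of $J$, equals $1$ from the last $s$ points of $J$ onward, and is linear in between. Then $Z_J:=L\chi-\chi L$ satisfies $Z_J=P_JZ_JP_J$ and $\|Z_J\|\le C/|J|$. Since $RZ_JR=\chi R-R\chi$, we have

$$P_{J''}R(z)P_{J'}=P_{J''}R(z)Z_JR(z)P_{J'}\quad\text{if }J'<J<J''. \tag{12}$$

For $z\in\Omega$, let $y\neq0$ be a solution as in Lemma 4(c). Then

$$\chi y=R(z)Z_Jy,\qquad(I-\chi)y=-(L-z)^{-1}Z_Jy. \tag{13}$$

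If $d(z)\le1$, the second identity and (8) give

$$\|P_{J'}y\|\le\frac{C}{d(z)|J|}\,e^{-c\,d(z)\operatorname{dist}(J',J)}\|P_Jy\|\quad\text{if }J'<J. \tag{14}$$

Here $J'$ may be a half-line. As $y$ does not vanish on a left half-line, $P_Jy\ne0$.

**Proof of Theorem 2(a):** Let $z\in\Omega$ and $d(z)\le1$. By (14),

$$\limsup_{j\to\infty}|y_j|^{1/j}\ge e^{c\,d(z)}.$$

The entries of $R$ are polynomials bounded by $K/d$ in $D$. Apply the Bernstein–Walsh inequality to them on closed Jordan domains exhausting $D$. The exterior maps of these domains converge to $\Phi$ by Carathéodory's kernel theorem. With the first identity in (13), this gives $\limsup|y_j|^{1/j}\le|\Phi(z)|$.

Thus $\log|\Phi(z)|\ge c\,d(z)$. Koebe's theorem gives $d(\Psi(w))\ge\frac14(|w|-1)|\Psi'(w)|$, and so $\Psi'$ is bounded. ■

We now estimate $R_J$ on the curve itself.

**Lemma 5.** *Let $\zeta=\Psi(w_0)\in\Gamma$ and $|J|=\ell$.*

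(a) *If $\Gamma$ is chord-arc, then $\|R_J(\zeta)\|\le C\ell/|\Psi'((1+1/\ell)w_0)|$.*

(b) *In the situation of* (F2), *$\|R_J(\zeta)\|\asymp\ell^\theta$ for large $\ell$, uniformly in the position of $J$.*

**Proof:** (a) Put $g(w):=\Psi'((1+1/\ell)w)/\ell$, and let $M$ be the maximum of $|g(w)|\,\|R_J(\Psi(w))\|$ on $|w|=1$. We must bound $M$, so we may assume that $M\ge1$ and that it is attained at $w_0$. By the maximum principle,

$$|g(w)|\,\|R_J(\Psi(w))\|\le M|w|^\ell\quad\text{for }|w|\ge1.$$

Let $\delta:=|g(w_0)|$, and let $\Delta$ be the disk of radius $c\delta$ about $\zeta$. Koebe's theorem gives $|\Psi((1+1/\ell)w_0)-\zeta|\ge\delta/4$. For small $c$, (F1) then shows that $\Psi(w)\in\Delta$ implies $|w-w_0|\le1/\ell$. For these $w$ we have $|w|^\ell\le e$, and $|g(w)|\asymp\delta$ by the distortion theorem. Hence

$$\delta\|R_J\|\le CM\ \text{ on }\Delta\cap\Omega,\qquad\delta\|R_J\|\le K\delta/d\ \text{ on }\Delta\cap D.$$

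By (F1), $D$ fills a fraction $\alpha\ge c$ of $\Delta$, and the set $\{d\le\varepsilon\delta\}$ fills a fraction $O(\varepsilon)$. In particular, the mean of $\log^+(\delta/d)$ over $\Delta$ is bounded. Since $\log(\delta\|R_J\|)$ is subharmonic, $\log M\le(1-\alpha)\log M+C$. Thus $M\le C$.

(b) The upper bound follows from (a) and (5). For the lower bound, let $z:=\Psi((1+\Lambda/\ell)w_0)$ and $\delta:=|z-\zeta|\asymp(\Lambda/\ell)^\theta$, where the constant $\Lambda$ will be fixed shortly. For large $\ell$, choose $z'\in D$ on the interior bisector with $|z'-\zeta|=\delta$. Then $|z-z'|\,\|R(z')\|\le C_1$, with $C_1$ independent of $\Lambda$.

Let $y\ne0$ be the solution at $z$ from Lemma 4(c), and set $Y(t):=\|P_{(-\infty,t]}y\|>0$. The matrix $F_\ell(L)$ has $\ell$ superdiagonals, and $F_\ell(L)y=F_\ell(z)y$. By (7) and (F3),

$$(\Lambda-C)\,Y(t-\ell)\le|F_\ell(z)|\,Y(t-\ell)\le C\,Y(t).$$

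Fix $\Lambda$ so that $C_1Y(t-\ell)\le Y(t)/2$.

Let $J=(t-\ell,t]$ and $u:=P_{(-\infty,t]}y$. At all indices below $t$ we have $(L-z')u=(z-z')u$. Strict triangularity gives $u=(z-z')P_{(-\infty,t]}R(z')u$, and therefore

$$Y(t)\le2\delta\|R_J(z')\|\,Y(t)+C_1Y(t-\ell).$$

Thus $\|R_J(z')\|\ge1/(4\delta)$, and (10) yields $\|R_J(\zeta)\|\ge1/(5\delta)$. ■

## §4. Causal Operators of Finite Cut Rank

Consider a Hilbert space with an increasing family of orthogonal projections $P_t$, where $P_t=0$ for $t\le0$ and $P_t=I$ for $t\ge1$. No continuity in $t$ is assumed. Write $P_t^\perp:=I-P_t$. For $J=[u,v]$, write $P_J:=P_v-P_u$ and $|J|:=v-u$.

A bounded operator $V$ is *causal* if $P_tVP_t^\perp=0$ for all $t$. Its *cut rank* is $\sup_t\operatorname{rank}P_t^\perp VP_t$. We set $V_J:=P_JVP_J$, and we say that a causal $V$ has *type* $\theta\ge1$ if $\|V_J\|\le C|J|^\theta$ for all $J$.

Let $V$ have type $\theta$, and let $\xi\in\mathbf C$. Split $[0,1]$ into $O(1+|\xi|^{1/\theta})$ intervals on which $\|\xi V_J\|\le1/2$. Block forward substitution shows that $I-\xi V$ has a causal inverse, and that

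$$\log\|(I-\xi V)^{-1}\|\le C|\xi|^{1/\theta}\log|\xi|\quad\text{for }|\xi|\ge2. \tag{15}$$

We set $W(\xi):=V(I-\xi V)^{-1}$. Compression to an interval is multiplicative on causal operators, so $W_J=V_J(I-\xi V_J)^{-1}$. For adjacent intervals $J_1<J_2$, block inversion gives

$$P_{J_2}VP_{J_1}=(I-\xi V_{J_2})\,P_{J_2}W(\xi)P_{J_1}\,(I-\xi V_{J_1}). \tag{16}$$

In particular, $V$ and $W(\xi)$ have the same cut rank. We call $V$ *damped* if, as $\xi\to+\infty$,

$$\|W(-\xi)\|=O(1/\xi),\qquad\|P_b^\perp W(-\xi)P_a\|=o(1/\xi)\quad\text{for all }a<b.$$

The matrices in the next lemma are analogues of the characteristic functions of Livšic and Brodskii [1], and they obey the same multiplication rule.

**Lemma 6.** *Let $V$ be damped, of type $\theta$, and of finite cut rank $r\ge1$. Then there are $a<b$ with $\operatorname{rank}P_b^\perp VP_a=r$.*

*For any such $a,b$, choose operators $F=P_aF$ and $E=P_b^\perp E$ on $\mathbf C^r$ with $E^*VF=I_r$. Set $U:=VF$, $B:=E^*V$, and*

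$$M_J(\xi):=I_r+\xi BP_J(I-\xi V_J)^{-1}P_JU,\quad J\subset[a,b].$$

*Then $M_{[u,v]}=M_{[t,v]}M_{[u,t]}$ for $a\le u\le t\le v\le b$, and $\det M_J(\xi)\ne0$ for all $\xi$. For consecutive intervals $J_1<J_2<J_3$ with $J_2\subset[a,b]$,*

$$P_{J_3}U\,M_{J_2}(\xi)\,BP_{J_1}=(I-\xi V_{J_3})\,P_{J_3}W(\xi)P_{J_1}\,(I-\xi V_{J_1}). \tag{17}$$

**Proof:** We first show that $t\mapsto P_ty$ is continuous for every $y=Vx$. With $W=W(-\xi)$ we have $y=Wx+\xi Wy$. For $J=[t-\eta,t+\eta]$, $\eta<\varepsilon/2$, and large $\xi$, this gives

$$\|P_Jy\|\le\|Wx\|+\xi\|W_J\|\|y\|+C\|P_{[t-\varepsilon,t-\eta]}y\|+\xi\|P_{t-\varepsilon/2}^\perp WP_{t-\varepsilon}\|\|y\|.$$

Let $\eta\to0$, then $\xi\to\infty$, and then $\varepsilon\to0$. The second term vanishes in the first limit, and the first and fourth vanish in the second. The third vanishes in the last limit, because the monotone function $u\mapsto\|P_uy\|^2$ has a left limit at $t$. This proves continuity.

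Choose $a$ with $\operatorname{rank}P_a^\perp VP_a=r$. By continuity, $P_b^\perp VP_a$ has rank $r$ for some $b>a$.

Now take any $a,b,E,F$ as in the statement. For $t\in[a,b]$, the operator $S=P_t^\perp VP_t$ has rank at most $r$, and $E^*SF=I_r$. Hence

$$P_t^\perp VP_t=SFE^*S=P_t^\perp UBP_t.$$

Inserting this into the inverse of a block triangular operator with two blocks gives the multiplication rule. With three blocks it gives (17).

Finally, fix $\xi$. For short $J$ we have $\|M_J(\xi)-I_r\|\le2|\xi|\,\|B\|\,\|P_JU\|<1$, by uniform continuity of $t\mapsto P_tU$. Every $M_J(\xi)$ is thus a finite product of nonsingular matrices. ■

Limits of operators on varying spaces will be taken as Hilbert space ultraproducts along a fixed free ultrafilter [11]. Every uniformly bounded sequence of operators has such a limit. Sums, products, and adjoints are preserved, and each $\sigma_k$ of the limit is the ultralimit of the corresponding $\sigma_k$. If invertible operators have an invertible limit, its inverse is the limit of their inverses. The projections $P_t$ are passed to the limit separately for each $t$.

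**Proposition 7.** *Let $\theta>1$ and $C_0\ge1$. No causal operator of finite cut rank satisfies*

$$C_0^{-1}|J|^\theta\le\|V_J\|\le C_0|J|^\theta\ \ (J\subset[0,1]),\qquad\|W(-\xi)\|\le C_0/\xi\ \ (\xi>0). \tag{18}$$

**Proof:** Suppose that such operators exist, and let $r$ be the least cut rank among them. Then $r\ge1$, since an operator of type $\theta$ and cut rank zero is block diagonal for every partition and therefore vanishes.

There is an $\varepsilon>0$ such that every operator of cut rank $r$ satisfying (18) has $\sigma_r(P_t^\perp VP_t)\ge\varepsilon$ for some $t$. Otherwise an ultraproduct would satisfy (18) and have smaller cut rank.

Fix $V$ of cut rank $r$ satisfying (18). For every interval $J$, the operator $|J|^{-\theta}V_J$, with $J$ rescaled to $[0,1]$, again satisfies (18). By minimality its cut rank is $r$.

Let $\xi\ge1$ and $W=W(-\xi)$. Every interval $[u,v]\subset[0,1]$ of length $\xi^{-1/\theta}$ then contains a point $t$ with $\sigma_r(P_{[t,v]}VP_{[u,t]})\ge\varepsilon/\xi$. By (16) and (18), there is an $r$-dimensional space of vectors $x=P_{[u,t]}x$ on which

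$$\|P_{[t,v]}Wx\|\ge\frac{\varepsilon\|x\|}{(1+C_0)^2\xi}\ge c\|Wx\|.$$

Since $W$ has cut rank $r$, the corresponding vectors $P_t^\perp Wx$ fill the range of $P_t^\perp WP_t$. Every vector in this range therefore has at least the fraction $c$ of its norm in $[t,v]$.

If $a\le u$ and $y$ lies in the range of $WP_a$, this applies to $P_t^\perp y$ and gives

$$\|P_v^\perp y\|^2\le(1-c^2)\|P_u^\perp y\|^2.$$

Iterating over consecutive intervals, we obtain

$$\|P_b^\perp W(-\xi)P_a\|\le C\xi^{-1}\exp\big(-c(b-a)\xi^{1/\theta}\big). \tag{19}$$

Thus $V$ is damped, and Lemma 6 applies. Let $M:=M_{[a,b]}$. By (15), $\det M$ is an entire function of order at most $1/\theta<1$. It has no zeros, so $\det M\equiv1$.

On the other hand, take $J_1=[0,a]$ and $J_3=[b,1]$ in (17), and multiply by $E^*$ on the left and $F$ on the right. The left side becomes $M$, so (19) gives $M(-\xi)\to0$ as $\xi\to+\infty$. This is a contradiction. ■

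## §5. Necessity of an Analytic Boundary

We return to the operator $L$. For a window $J=[n,n+\ell)\subset\mathbf Z$, let $P_t$ project $\ell^2(J)$ onto the indices $j<n+t\ell$. Given $\zeta\in\Gamma$, $|\nu|=1$, and $\theta\ge1$, define

$$V:=\nu\ell^{-\theta}R_J(\zeta),\quad\text{so that}\quad W(\xi)=\nu\ell^{-\theta}R_J(\zeta+\nu\xi\ell^{-\theta}) \tag{20}$$

by (10). By (11), the cut rank of $V$ is at most $s-1$.

**Proposition 8.** *If $\Gamma$ is piecewise Dini-smooth without cusps, then all its exterior angles equal $\pi$.*

**Proof:** Let $\theta\pi$ be the exterior angle at $\zeta$. By (5) and Theorem 2(a), $\theta\ge1$. Suppose that $1<\theta<2$, and let $-\nu$ point along the interior bisector. Then $\zeta-t\nu\in D$ and $d(\zeta-t\nu)\ge ct$ for small $t>0$. By Lemmas 4 and 5(b), the ultraproduct of the operators (20) as $\ell\to\infty$ satisfies (18). This contradicts Proposition 7. ■

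**Proposition 9.** *Let $\Gamma$ be chord-arc. Assume that $\Gamma$ has a tangent at $\zeta=\Psi(w_0)$ and that $\inf_{\rho>1}|\Psi'(\rho w_0)|>0$. Then $\Gamma$ is analytic near $\zeta$.*

**Proof:** Let $\nu$ be the exterior normal. For small $t>0$ we have $\zeta+t\nu\in\Omega$, $\zeta-t\nu\in D$, and $d(\zeta\pm t\nu)\ge t/2$. By Lemma 5(a), $\|R_J(\zeta)\|\le C|J|$.

Call $V$ a *scaling limit* if it is an ultraproduct of operators (20) with $\theta=1$, along any windows whose lengths tend to infinity. It has type $1$ and finite cut rank. By (8) and (9), for $\xi>0$ and $a<b$ we have $\|W(-\xi)\|\le C/\xi$ and

$$\|P_b^\perp W(-\xi)P_a\|+\sigma_2\big(P_b^\perp W(\xi)P_a\big)\le C\xi^{-1}e^{-c\xi(b-a)}. \tag{21}$$

In particular, $V$ is damped.

*Step 1: every scaling limit has cut rank at most one.* Suppose that its cut rank is $r\ge2$, and use the notation of Lemma 6. Rescaling (12) gives, for each $J=[u,v]$ with $u<v$, an operator $Z_J=P_JZ_JP_J$ with

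$$\|Z_J\|\le C/|J|,\qquad P_v^\perp VP_u=P_v^\perp VZ_JVP_u.$$

Hence $BZ_JU=I_r$ for $J\subset[a,b]$.

The function $\alpha(t):=\|P_tU\|_{\rm HS}^2+\|BP_t\|_{\rm HS}^2$, with Hilbert–Schmidt norms, is nondecreasing. Its increments dominate those of $N(t):=BP_tU$. We can therefore choose $t\in(a,b)$ at which both are differentiable. For small $h$, put

$$J_1:=[t-h,t],\qquad J_2:=[t,t+h],\qquad J_3:=[t+h,t+2h].$$

We claim that, for every real $\tau$,

$$M_{J_2}(\tau/h)\to e^{\tau N'(t)}\quad\text{as }h\to0. \tag{22}$$

Divide $J_2$ into $m$ equal parts $J$, with $m$ large and fixed. As $h\to0$,

$$BP_JU=\frac hmN'(t)+o(h),\qquad\|BP_J\|\,\|P_JU\|\le\frac hm\alpha'(t)+o(h).$$

Moreover, $\|(I-\tau V_J/h)^{-1}-I\|\le C|\tau|/m$. Thus

$$M_J(\tau/h)=I_r+\tau N'(t)/m+O(m^{-2})+o(1).$$

Multiplying these matrices, and letting first $h\to0$ and then $m\to\infty$, proves (22).

Now multiply (17) by $BZ_{J_3}$ on the left and by $Z_{J_1}U$ on the right. The left side becomes $M_{J_2}(\xi)$, and each of the two factors has norm $O(h^{-1/2})$. Taking $\xi=\pm\tau/h$ and using (21) and (22), we get

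$$\|e^{-\tau N'(t)}\|+\sigma_2\big(e^{\tau N'(t)}\big)\le C\tau e^{-c\tau}\quad\text{for }\tau\ge1.$$

For large $\tau$ this contradicts $1=\sigma_2(I_r)\le\sigma_2(e^{\tau N'(t)})\,\|e^{-\tau N'(t)}\|$.

*Step 2: every scaling limit satisfies $P_{3/4}^\perp VP_{1/4}\ne0$.* Let $J'$ and $J''$ be the first and last quarters of a window of large length $\ell$. Let $y\neq0$ be the solution from Lemma 4(c) at $z=\zeta+\nu\xi_0/\ell$. If the constant $\xi_0$ is large enough, (14) and (13) give

$$0<\|P_{J'}y\|\le\|P_{J''}y\|\le\frac C\ell\,\|P_{J''}R(z)P_{J'}\|\,\|P_{J'}y\|.$$

Hence $\widetilde V:=W(\xi_0)$ satisfies $P_{3/4}^\perp\widetilde VP_{1/4}\ne0$.

The operator $\widetilde V$ has type $1$, and it has cut rank one by Step 1. It is damped because $\widetilde W(\xi)=W(\xi_0+\xi)$. Apply Lemma 6 to it with $[a,b]=[\frac14,\frac34]$. Since $M_{[a,b]}(-\xi_0)\ne0$, identity (17) with $J_1=[0,a]$ and $J_3=[b,1]$ shows that $P_b^\perp\widetilde W(-\xi_0)P_a\ne0$. As $\widetilde W(-\xi_0)=V$, this is the assertion.

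*Step 3: a harmonic defining function for $\Gamma$.* We return to $\mathbf Z$ and use an invariant cone argument in the manner of Ruelle [17]. Let $J_j:=[j\ell,(j+1)\ell)$ and

$$T_j(z):=P_{J_{j+1}}R(z)Z_{J_j}:\ \ell^2(J_j)\to\ell^2(J_{j+1}).$$

By (12),

$$T_{n-1}\cdots T_0=P_{J_n}RZ_{J_0},\qquad T_{j+1}T_j\,P_{J_j}RP_{J_{j-1}}=P_{J_{j+2}}RP_{J_{j-1}}. \tag{23}$$

We have $\|T_j(\zeta)\|\le C_2$ for all $j$ and all $\ell\ge3s$. Step 1 gives $\sup_j\sigma_2(T_j(\zeta))\to0$ as $\ell\to\infty$. Step 2 gives $\|P_{J_{j+2}}R(\zeta)P_{J_{j-1}}\|\ge c\ell$ for all $j$ and all large $\ell$. In either case, a sequence of exceptions would produce a scaling limit violating that step. By (23), it follows that $\|T_{j+1}(\zeta)T_j(\zeta)\|\ge c$.

Given a small $\varepsilon>0$, we can therefore fix $\ell$ and, by (10), a small disk $\Delta$ about $\zeta$ with the following property. There are vectors $a_j,b_j$ such that, for all $j$ and all $z\in\Delta$,

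$$\|T_j(z)-a_jb_j^H\|\le\varepsilon,\qquad\|b_j\|=1,\qquad\|a_j\|\le C_2,\qquad|b_{j+1}^Ha_j|\ge c_2.$$

Here $c_2>0$ does not depend on $\varepsilon$. Put $\Lambda:=4C_2/c_2\ge4$, and take $\varepsilon\le c_2/(2\Lambda)$.

If $x$ lies in the cone $\mathcal C_j:=\{x:\|x\|\le\Lambda|b_j^Hx|\}$, then

$$\|T_j(z)x\|\le2C_2|b_j^Hx|,\qquad|b_{j+1}^HT_j(z)x|\ge\tfrac12c_2|b_j^Hx|.$$

Thus $T_j(z)$ maps $\mathcal C_j$ into $\mathcal C_{j+1}$. The holomorphic functions

$$f_n(z):=b_n^HT_{n-1}(z)\cdots T_0(z)b_0$$

therefore satisfy $(c_2/2)^n\le|f_n|\le(2C_2)^n$ on $\Delta$. A subsequence of $n^{-1}\log|f_n|$ converges to a harmonic function $u$.

On $\Delta\cap D$ we have $u<0$, by (8), (9), and (23).

To treat $\Delta\cap\Omega$, note that $\mathcal C_0$ contains the ball of radius $1/2$ about $b_0$. The functional $b_n^HT_{n-1}\cdots T_0$ has no zero on this ball, so its norm is at most $2|f_n|$. The ball is mapped into $\mathcal C_n$, and hence

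$$\|T_{n-1}\cdots T_0\|\le C|f_n|.$$

For $z\in\Delta\cap\Omega$, the solution $y$ satisfies $P_{J_n}y=T_{n-1}\cdots T_0P_{J_0}y$ by (13), and $\|P_{J_n}y\|$ grows exponentially by (14). So $u>0$ on $\Delta\cap\Omega$.

Consequently $\Gamma\cap\Delta$ is the zero set of the nonconstant harmonic function $u$. If $\nabla u(\zeta)=0$, at least four arcs of this set would meet at $\zeta$, which is impossible on a Jordan curve. Hence $\Gamma$ is analytic near $\zeta$. ■

**Proof of Theorem 2(b) and (c):** By part (a), $\Psi$ is Lipschitz on the unit circle. At almost every point of the circle, $\Psi'$ has a nonzero radial limit and $\Psi$ has a nonzero tangential derivative. Proposition 9 applies at the images of these points, and the remaining points of $\Gamma$ have length zero. This proves (b).

In case (c), Proposition 8 and (5) show that Proposition 9 applies at every point. ■

## §6. Nearly Orthonormal Bases for Analytic Curves

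We first construct a well-conditioned Newton basis. The use of equidistributed nodes on a level curve is classical [20]. We then correct this basis by a banded matrix whose inverse is also banded, a class of matrices studied by Strang [18].

**Proof of Theorem 3:** The map $\Psi$ extends conformally to $|w|>\rho_0$ for some $\rho_0<1$. Fix $\rho_0<\rho_1<\rho<1$ and $\eta:=e^{2\pi i\sqrt2}$, so that $|\eta^k-1|\ge c/|k|$ for $k\ne0$. Set

$$\omega_n(\lambda):=\gamma^{-n}\prod_{j=0}^{n-1}\big(\lambda-\Psi(\rho_1\eta^j)\big).$$

For $\rho_0<|v|<\rho\le|w|$ we have

$$\log\frac{\Psi(w)-\Psi(v)}{\gamma w}=\log\Big(1-\frac vw\Big)+\log\frac{\Psi(w)-\Psi(v)}{\gamma(w-v)}=\sum_{k\ne0}g_k(w)v^k.$$

There is no constant term, since the last logarithm is holomorphic for $|v|>\rho_0$ and vanishes at $v=\infty$. The numbers $g_k(w)\rho_1^k$ decay geometrically in $|k|$, uniformly in $w$. Summing over $v=\rho_1\eta^j$, $0\le j<n$, gives the uniformly bounded expression

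$$\sum_{k\ne0}g_k(w)\rho_1^k\,\frac{\eta^{kn}-1}{\eta^k-1}.$$

Therefore

$$\omega_n(\Psi(w))=w^nf_n(w), \tag{24}$$

where $f_n$ and $1/f_n$ are holomorphic and uniformly bounded for $|w|\ge\rho$.

Let $\beta=1/2$ for arc length and $\beta=1$ for area, and expand $\varphi(\Psi(w))\Psi'(w)^\beta=\sum_{k\in\mathbf Z}c_k(\varphi)w^k$. Then

$$\langle\varphi,\psi\rangle=\sum_{k\in\mathbf Z}m_kc_k(\varphi)\overline{c_k(\psi)},\qquad\sum_{k\ge0}m_k|c_k(\varphi)|^2\le C\|\varphi\|^2. \tag{25}$$

For arc length, $m_k=2\pi$ and both statements follow from Parseval's identity. For area, Green's formula gives $m_k=\pi/(k+1)$ for $k\ne-1$ and $m_{-1}=0$. The inequality then follows by integrating over the image of $\rho<|w|<1$.

Put $\varphi_n^0:=m_n^{-1/2}\omega_n$, and define the infinite matrix $\mathcal G$ by $x^H\mathcal Gx=\|\sum x_n\varphi_n^0\|^2$. By (24), $c_k(\omega_n)$ vanishes for $k>n$ and is $O(\rho^{n-k})$ for $k\le n$. Also $|m_k|\le(1+n-k)m_n$ for $k\le n$. Hence the entries of $\mathcal G$ decay geometrically away from the diagonal, and $\mathcal G$ is bounded.

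Conversely, if $\varphi=\sum x_n\varphi_n^0$, then

$$x_n=\frac{m_n^{1/2}}{2\pi i\gamma}\oint_\Gamma\frac{\varphi(\lambda)}{\omega_{n+1}(\lambda)}\,d\lambda.$$

By (24), this gives

$$|x_n|\le C\sum_{k\ge n}(1+k-n)^{1/2}\rho^{k-n}\,m_k^{1/2}|c_k(\varphi)|.$$

Young's inequality and (25) yield $\|x\|\le C\|\varphi\|$. Thus $cI\le\mathcal G\le CI$, which settles every bounded range of $s$.

Let $X$ be the upper triangular matrix whose columns express the orthonormal polynomials in the basis $\varphi_n^0$, so that $X^H\mathcal GX=I$. Each column is a uniformly bounded multiple of the last column of the inverse of a leading section of $\mathcal G$. The conjugation argument used for (8) shows that these inverses decay geometrically away from the diagonal, uniformly in their order. So $X$ decays geometrically, and so does $X^{-1}=X^H\mathcal G$.

Divide the indices into consecutive blocks of length $2b$, and let $X_0$ be the block diagonal part of $X$. By triangularity, $X_0^{-1}$ is the block diagonal part of $X^{-1}$. Hence $X_0^{-1}X=I+N$, where $N$ is strictly block upper triangular and $|N_{jk}|\le Cq^{k-j}$. Here $C$ and $q<1$ do not depend on $b$.

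Let $N_0$ retain the entries of $N$ with $k-j\le b$. Its nonzero rows lie in second halves of blocks, and its nonzero columns lie in first halves. Thus $N_0^2=0$, and the upper triangular matrices

$$Y:=X_0(I+N_0),\qquad Y^{-1}=(I-N_0)X_0^{-1}$$

each have at most $3b$ superdiagonals. Moreover, $\|Y-X\|\le Cq^b$.

Set $\varphi_n:=\sum_jY_{jn}\varphi_j^0$. Since $Y^H\mathcal GY=I+O(q^b)$, this basis satisfies $\kappa_2(G_n)\le1+Cq^b$ for all $n$ when $b$ is large. Its recurrence matrix is $Y^{-1}H^0Y$, where $H^0$ is the lower bidiagonal recurrence matrix of the $\varphi_n^0$. It is therefore a $(6b+2)$-term basis. Adjusting $C$ and $q$ completes the proof. ■

## §7. A Curve with Cusps

Let $\Gamma$ be the hypocycloid with three cusps given by $\Psi(w)=w+1/(2w^2)$. Let $\mu$ be its equilibrium measure, the image under $\Psi$ of normalized arc length on $|w|=1$. Its density with respect to arc length is at least $1/(4\pi)$, so $\mu$ is admissible.

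**Proposition 10.** *For this measure, $\kappa(4)<\infty$.*

**Proof:** Let $\varphi_n(\lambda)$ be the sum of the $n$th powers of the roots of $v^3-\lambda v^2+\frac12=0$. For $n\ge1$ these are the Faber polynomials of $\Gamma$. They form a four-term basis, since

$$\varphi_0=3,\quad\varphi_1=\lambda,\quad\varphi_2=\lambda^2,\qquad\lambda\varphi_n=\varphi_{n+1}+\tfrac12\varphi_{n-2}\quad(n\ge2).$$

For $\lambda=\Psi(w)$ with $|w|=1$, the roots are $w$ and the two solutions $v_\pm$ of $2w^2v^2-v-w=0$. With $f(v):=\sum x_nv^n$,

$$\sum_nx_n\varphi_n(\Psi(w))=f(w)+f(v_+)+f(v_-).$$

For $n\ge1$, the sum $v_+^n+v_-^n$ is a polynomial in $1/w$ without constant term. The Fourier coefficients of nonnegative index are therefore $3x_0,x_1,x_2,\ldots$, and the lower bound in (6) follows.

By univalence, $|v_\pm|\le1$. The roots $v_\pm$ are locally analytic in $w$, because $1+8w^3\ne0$ on the circle. If one of them has modulus one, it equals $w$, since $\Psi$ is injective on the circle. Then $w^3=1$, and implicit differentiation gives $dv/dw=-1$.

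Thus the roots approach the circle only along regular analytic arcs. The images of $|dw|$ under $v_\pm$ consequently give mass $O(\delta)$ to each disk of radius $\delta$ centered on the circle. By Carleson's embedding theorem [2], this implies

$$\int_{|w|=1}\big(|f(v_+)|^2+|f(v_-)|^2\big)\,|dw|\le C\|x\|^2.$$

The upper bound in (6) follows. ■

Hence the exclusion of cusps cannot be dropped from Theorem 2(c). We do not know whether Dini-smoothness can be dropped, that is, whether the exceptional set in Theorem 2(b) is always empty. Our proof gives no rate of growth for $\kappa(n,s)$, and it does not cover coupled recurrences such as those of TFQMR. Finally, Theorem 2 concerns the conditioning of the basis and the factor in (2). It does not assert that the ratio $\|\psi_n\|/\|\psi_n^{\rm K}\|$ itself is unbounded.
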